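# The Price of Closing the Gap: Mismatched Pairs Break Alignment in Low-Temperature, Large-Batch Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang et al. discovered the modality gap and asked how mismatched training pairs contribute to it. We study this question for the large-batch limit of the CLIP loss at a fixed temperature $\tau$, with unconstrained encoders into the unit sphere of $\mathbb R^d$. Clean pairs share a continuous latent variable, and a fraction $\varepsilon\in(0,1)$ of the pairs is matched at random.

We find a critical temperature $\tau_c=\varepsilon(2-\varepsilon)/((1-\varepsilon)d)$. For $\tau\ge\tau_c$, the gap of every global minimizer vanishes as $d\to\infty$. For $\tau\le(1-C_\varepsilon/\sqrt d)\tau_c$ and large $d$, no global minimizer gives the two modalities the same distribution. Doing so costs at least $\log2-H(\varepsilon/2)-o(1)$ nats, where $H$ is binary entropy. If $\varepsilon\ge1/8$, then in every dimension $d\ge2$ the minimizers place the two modalities in mutually orthogonal subspaces as $\tau\to0$. These gaps separate the two embedding distributions. We do not claim that they separate the centroids.

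## 1 Introduction

Models such as CLIP [2] are trained to bring matching images and captions together, yet they embed the two modalities in different regions. Liang et al. [1] named this the *modality gap*. They showed that random initialization creates a gap and that low-temperature training keeps it. A simulation with six pairs suggested that mismatched data make the loss repulsive, and they left the effect of mismatch on the loss landscape as an open question.

Much of the later theory treats the gap as a failure to reach an aligned optimum, caused by slow dynamics, local minima or dimension collapse [4–7]. We show that mismatch changes the optimum itself. It does so even when the two modalities are identical and the encoders are arbitrary functions.

Our explanation has three parts. **(1)** Mismatch limits the useful size of the logits, so at low temperature part of the unit norm is surplus. **(2)** Aligned encoders must store this surplus on a common cone axis, which then carries no information. **(3)** Encoders with a gap can make each direction long in one modality and short in the other, so that every direction stays useful.

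In the model of Section 2, we make the **following contributions**:

1. For every fixed mismatch rate, we locate the temperature at which alignment breaks, up to a factor $1+O(d^{-1/2})$. Below it and in high dimension, closing the gap costs a fixed amount of loss, which is at least about one bit when $\varepsilon$ is small (Theorem 1).
2. For $\varepsilon\ge1/8$ and $\tau\ll1/(d^3\log d)$, we prove that all minimizers make the modalities nearly orthogonal (Theorem 2).
3. For $\tau\le\tau_c$, we derive an approximate identity linking gap, cones and temperature at every near-minimizer. We also reproduce the embedding shift landscape of [1] (Theorem 3 and Section 5).

## 2 Contrastive learning with mismatched pairs

**Data.** A clean pair $(U,V)$ consists of an image and its caption. We assume that they share a continuous latent variable: there are measurable maps with $z_1(U)=z_2(V)$ almost surely, and this common value is uniform on $[0,1]$. Each modality may also contain arbitrary private information.

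A training pair is clean with probability $\rho=1-\varepsilon$. Otherwise its two members are drawn independently from the same marginals. Unless stated otherwise, $0<\varepsilon<1$.

**Encoders.** Encoders are measurable maps $f,g$ into $S^{d-1}$, with $d\ge2$. For a clean pair, let $X=f(U)$ and $Y=g(V)$ have laws $\mu,\nu$ and means $\bar x,\bar y$. We measure the gap by
$$W=W_2(\mu,\nu),\qquad D=(\mathbb E|X-Y|^2)^{1/2},$$
where $W_2$ is the Wasserstein distance. These dominate the centroid gap of [1], since $|\bar x-\bar y|\le W\le D$.

**Loss.** Put $\beta=1/\tau$. As the batch size $N$ grows, the expected CLIP loss minus $\log N$ converges to $-G$ (compare [3]), where the *gain* is
$$G=\beta\big(\rho\,\mathbb E[X\cdot Y]+\varepsilon\,\bar x\cdot\bar y\big)-\tfrac12\mathbb E\log\!\int\! e^{\beta X\cdot y}d\nu(y)-\tfrac12\mathbb E\log\!\int\! e^{\beta x\cdot Y}d\mu(x).$$
Every joint law of $(X,Y)$ can be generated from the latent variable, and $G$ is weakly continuous in that law. Hence the largest gain $G^*$ is attained. Encoders with $G\ge G^*-\delta$ are called *$\delta$-minimizers* of the loss.

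**Notation.** Logarithms are natural, $H$ is binary entropy and $I$ is mutual information. The letter $C$ denotes constants that depend only on $\varepsilon$. We set
$$h(r)=-\tfrac12\log(1-r^2),\qquad h=h(\rho),\qquad \tau_c=\frac1{d\,h'(\rho)}=\frac{\varepsilon(2-\varepsilon)}{(1-\varepsilon)d}.$$
For $\omega$ uniform on $S^{n-1}$ and $r\in[0,1)$, let
$$Z_n(\kappa)=\mathbb Ee^{\kappa\omega_1},\qquad J_n(r)=\max_{\kappa\ge0}\,\{r\kappa-\log Z_n(\kappa)\},$$
with maximizer $\kappa_n(r)$. We omit the argument when $r=\rho$. In particular, $J_1=\log2-H(\varepsilon/2)$.

## 3 Mismatch breaks alignment below a critical temperature

**Theorem 1 (Critical temperature).** *In the model of Section 2, the following hold.*

*(a) If $\tau\ge\tau_c$, every $\delta$-minimizer satisfies*
$$\max\Big\{\frac{D^2}4,\frac{|\bar x|^2+|\bar y|^2}2\Big\}\le(1+\tau d)\sqrt{\frac{8\delta+16\log(1+(\tau d)^{-2})}{d}}.$$
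*In particular, global minimizers have $D^2\le C/\sqrt d$. The displayed bound also holds for $\varepsilon=0$ and every $\tau>0$.*

*(b) There is $C=C(\varepsilon)$ such that, if $\tau\le(1-C/\sqrt d)\tau_c$, all encoders with $\mu=\nu$ satisfy*
$$G\le G^*-\big(\log2-H(\varepsilon/2)\big)+Cd^{-1/6}\log d.$$
*For $d\ge d_0(\varepsilon)$, every global minimizer at these temperatures therefore has $\mu\ne\nu$.*

Part (a) says that above $\tau_c$ the loss removes both the gap and the cones. Part (b) says that just below $\tau_c$ it is already suboptimal to close the gap, however the remaining geometry is chosen. The guaranteed cost tends to one bit as $\varepsilon\to0$, provided $d\to\infty$ first.

**Where the extra bit comes from.** Let $\tau\le\tau_c$. From the latent variable, generate a uniform sign $\sigma$ and an independent uniform $\omega\in S^{d-2}$.

The aligned cone $X=Y=(\cos\theta,\ \omega\sin\theta)$ with $\beta\sin^2\theta=\kappa_{d-1}$ has gain $J_{d-1}$. The proof of (b) shows that no gap-free encoders beat this by more than $o(1)$.

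Now consider the *split encoders*
$$X=(\sigma\cos\theta_1,\ \omega\sin\theta_1),\qquad Y=(\sigma\cos\theta_2,\ \omega\sin\theta_2).$$
Lemma 5 gives $\kappa_1+\kappa_{d-1}\le1/\tau_c$. We can therefore choose the angles so that $\cos(\theta_1\mp\theta_2)=\tau(\kappa_1\pm\kappa_{d-1})$. Both means vanish, and the logit between two samples is $\kappa_1\sigma\sigma'+\kappa_{d-1}\,\omega\cdot\omega'$. Hence
$$G^*\ge J_1+J_{d-1}\qquad(\tau\le\tau_c).\tag{1}$$
The former cone axis now carries the bit $\sigma$. Under these encoders, every image is at distance at least $\sqrt{2(1-\tau/\tau_c)}$ from every caption.

## 4 Heavy mismatch makes the modalities orthogonal

We next determine the size of the gap at very low temperature.

**Theorem 2 (Orthogonal modalities).** *In the model of Section 2, let $1/8\le\varepsilon<1$. Then*
$$\gamma:=\log2-H(\varepsilon/2)+\tfrac12\log(1-\rho^4)>0.$$
*For every $d\ge2$ and $\tau\le\tau_c$, every $\gamma/2$-minimizer satisfies*
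$$\iint|x\cdot y|\,d\mu(x)\,d\nu(y)+|W^2-2|+|D^2-2|\le C\tau d^3\log d.$$
*For fixed $d$, any weak limit of such $(\mu,\nu)$ as $\tau\to0$ is thus supported on two mutually orthogonal subspaces.*

The conclusion holds even when $U=V$. In that case the data and the loss are symmetric in the two modalities, and the minimizers break the symmetry.

The two theorems together isolate mismatch as the cause. Take $\tau=d^{-4}$ and let $d\to\infty$. With clean data, every global minimizer has $W\to0$ by Theorem 1(a). With one pair in eight mismatched, every global minimizer has $W\to\sqrt2$.

## 5 Modality gap implications

**Initialization versus optimization.** Training need not reach the exact optimum, so we also describe encoders that are only close to it.

**Theorem 3 (Gap, cones and temperature).** *In the model of Section 2, let $\tau\le\tau_c$.*

*(a) The optimal gain satisfies $(d-2)h\le G^*\le dh$.*

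*(b) For $0\le\delta\le d$, every $\delta$-minimizer satisfies*
$$\Big|\frac{W^2}2+\bar x\cdot\bar y-\Big(1-\frac\tau{\tau_c}\Big)\Big|\le C\,\frac{\tau}{\tau_c}\sqrt{\frac{1+\delta}d},$$
*and the same holds with $D$ in place of $W$.*

*(c) Let $d\ge3$ and $q=\tau\kappa_{d-2}$. Let $e,e'\in S^1$ be arbitrary and let $\omega$ be uniform on $S^{d-3}$. The two-cone encoders*
$$X=(\sqrt{1-q}\,e,\sqrt q\,\omega),\qquad Y=(\sqrt{1-q}\,e',\sqrt q\,\omega)$$
*are $3h$-minimizers.*

By (b), the surplus $1-\tau/\tau_c$ must go into a gap or into a shared cone. By (c), any angle between the cones is optimal up to a fraction $O(1/d)$ of the gain. This leaves room for initialization to select the angle. If the centroids are orthogonal, an $o(d)$-minimizer has $W=\sqrt{2(1-\tau/\tau_c)}+o(1)$. This value decreases with temperature, as the gap does in the fine-tuning experiment of [1].

**The embedding shift experiment.** Take the encoders in (c) with $\Delta=\bar x-\bar y\ne0$. Following [1], replace them by the normalizations of $X-\lambda\Delta$ and $Y+\lambda\Delta$. Both vectors have squared norm $1-\lambda(1-\lambda)|\Delta|^2$, so the gain becomes
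$$\rho k_\lambda-\log Z_{d-2}(k_\lambda),\qquad k_\lambda=\frac{\kappa_{d-2}}{1-\lambda(1-\lambda)|\Delta|^2}.$$
This function of $k_\lambda$ is strictly concave and peaks at $\kappa_{d-2}$. The loss therefore has minima at the original gap $\lambda=0$ and at the reversed gap $\lambda=1$. It has a strict local maximum at the closed gap $\lambda=1/2$.

If the same embeddings are evaluated on clean data, the gain increases with $k_\lambda$ and the closed gap is best. This reproduces the barrier and the second minimum reported in [1], as well as the loss of the barrier when mismatch is removed.

## 6 Related Work

**Optimal contrastive representations.** Wang and Isola [3] introduced the alignment and uniformity description of the large-batch loss. Yi et al. [4] obtain an aligned optimum for two unconstrained encoders, and a gap under an imposed subspace constraint. Bangachev et al. [8] prove linear separability of zero-loss configurations under sign conditions on the inner products. Cai et al. [9] derive a repulsive divergence term and connect the gap to unequal conditional laws, while Schrodi et al. [10] connect it empirically to information imbalance. Our results need no geometric constraint and no difference between the modalities.

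**Training dynamics and temperature.** Shi et al. [7] attribute the gap to local minima. Yaras et al. [5] analyze how initially mismatched embeddings and a learned temperature affect gradient flow. Chowers et al. [6] give conditions under which training produces a global gap vector. Closest in spirit, Mager et al. [11] observe a gap between identically initialized encoders, and argue that irreducible errors compress the similarities at low temperature. Compression can also be achieved by a common cone. Theorems 1 and 2 rule out that alternative at the optimum.

**Couplings with limited information.** Our auxiliary Lemma 4 belongs to information-constrained optimal transport [12]. Zou et al. [13] show that Gaussians need the most information to reach a prescribed self-correlation. We need a version that prescribes the whole conditional mean, as in Stein's method of exchangeable pairs. We prove it in full and use it only as a tool. Its linear reweighting step is the one used in Eldan's stochastic localization [14]. Lemma 5 is a Bessel ratio estimate of the kind studied by Amos [15], and the rotation averaging in Theorem 1(b) is in the spirit of Sidelnikov's inequality [16].

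## 7 Discussion

In our model, mismatch and low temperature suffice to separate the modalities at the global optimum. Several questions remain open.

- Theorem 1(b) excludes equal distributions but does not show that the gap has constant size. We prove constant size for all minimizers only in the range of Theorem 2, and we do not expect $1/8$ or $d^3\log d$ to be optimal.
- The split encoders have equal centroids, and we do not show that a centroid gap is forced. A centroid gap is nearly optimal by Theorem 3(c).
- We treat a fixed temperature and infinitely many negatives. At $d=512$ and $\tau=0.01$, the condition $\tau<\tau_c$ requires $\varepsilon>0.8$. A quantitative account of deployed models will need finite batches and restricted encoders.

## Appendix: Proofs

We write $I(\pi)$ for the mutual information of a joint law $\pi$, and $\operatorname{Cov}(X,Y)=\mathbb E[X\cdot Y]-\mathbb EX\cdot\mathbb EY$. We use three standard facts.

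- **Gibbs' inequality.** For probability measures $P,Q$ and bounded $F$, $\log\int e^F dP\ge\int F\,dQ-\mathrm{KL}(Q\|P)$.
- **Monotonicity [18].** Any two points in the support of a $W_2$-optimal coupling satisfy $(x-x')\cdot(y-y')\ge0$.
- **Symmetric Sinkhorn potential [17].** For a compactly supported probability measure $P$, there is a continuous $\chi$ with $\int e^{u\cdot u'-\chi(u)-\chi(u')}dP(u')=1$ for all $u$ in the support.

We begin with three lemmas.

**Lemma 4.** *Let $X$ be a bounded random vector in $\mathbb R^n$ and let $r\in[0,1)$. There is a coupling of $X$ with a vector $X'$ of the same law such that*
$$\mathbb E[X'\mid X]=rX+(1-r)\mathbb EX,\qquad I(X;X')\le n\,h(r).$$

*Proof.* It suffices to treat finitely supported laws. For the general case, discretize $X$ and take a weak limit of the couplings. The regression identity passes to the limit when tested against continuous functions, and mutual information is lower semicontinuous.

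[Step 1] Fix distinct points $x_1,\dots,x_m$. For a probability vector $w$, put $z_j=rx_j+(1-r)\sum_iw_ix_i$. Let $F(r,w)$ be the minimum of $I(\pi)$ over nonnegative matrices $\pi$ with both marginals $w$ and with $\sum_i\pi_{ij}x_i=w_jz_j$ for all $j$.

The matrix $\pi^0(r,w)=r\operatorname{diag}(w)+(1-r)ww^{\mathsf T}$ is feasible. Hence $F\le\log m$ and $F(0,w)=0$.

The function $F$ is upper semicontinuous. Indeed, let $(r_l,w_l)\to(r,w)$, let $\pi$ be optimal for $(r,w)$, and fix $\theta\in(0,1)$. The matrix
$$\pi^0(r_l,w_l)+\theta\big(\pi-\pi^0(r,w)\big)$$
satisfies the linear constraints for $(r_l,w_l)$ and is nonnegative for large $l$. Let $l\to\infty$ and then $\theta\to1$, using continuity of $I$.

[Step 2] Suppose the lemma fails. Then $F(r,w)-n'h(r)$ is positive somewhere for some $n'>n$. Since $h(r)\to\infty$ as $r\to1$, it attains its maximum at some $(r,w)$ with $0<r<1$.

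Discard the points of zero weight. After an affine change of coordinates, $w$ has mean zero and identity covariance in $\mathbb R^k$, where $1\le k\le n$.

The optimal $\pi$ has positive entries, because $\pi^0$ does and $t\log t$ has slope $-\infty$ at zero. Lagrange multipliers therefore give vectors $y_j$ and a positive probability vector $p$ with
$$\pi_{ij}=w_j\,p_i\,e^{x_i\cdot y_j-\Lambda(y_j)},\qquad\Lambda(y)=\log\sum_ip_ie^{x_i\cdot y}.$$
Any $\pi'$ feasible for $(r',w')$ on these points satisfies $I(\pi')+\mathrm{KL}(w'\|p)=\sum_jw'_j\,\mathrm{KL}(\pi'(\cdot\mid j)\|p)$. Let $z'_j$ be the targets for $(r',w')$. By Gibbs' inequality, for all vectors $y'_j$,
$$F(r',w')\ge\sum_jw'_j\big[z'_j\cdot y'_j-\Lambda(y'_j)\big]-\mathrm{KL}(w'\|p),\tag{2}$$
with equality at $(r,w,y)$. So the right side of (2), minus $n'h(r')$, is maximal at $(r,w,y)$. Differentiating in $r'$ gives
$$\sum_jw_j\,x_j\cdot y_j=n'h'(r).\tag{3}$$

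[Step 3] Fix a unit vector $e$ and a real number $s$. Take $r'=r$, $w'_j=w_j(1+t\,e\cdot x_j)$ and $y'_j=y_j+tse$. Then $w'$ has mean $te$, and $z'_j=rx_j+(1-r)te$.

We have $\nabla\Lambda(y_j)=rx_j$. The law of total variance gives $\sum_jw_j\nabla^2\Lambda(y_j)=(1-r^2)\mathrm{Id}$. The coefficient of $t^2$ on the right side of (2) is therefore
$$(1-r)\sum_jw_j(e\cdot x_j)(e\cdot y_j)+s-sr-\frac{s^2(1-r^2)}2-\frac12,$$
and it must be nonpositive. Choosing $s=1/(1+r)$ yields
$$\sum_jw_j(e\cdot x_j)(e\cdot y_j)\le\frac r{1-r^2}=h'(r).$$
Summing over an orthonormal basis contradicts (3), since $k<n'$. ∎

**Lemma 5.** *For $n\ge1$ and $r\in[0,1)$,*
$$\kappa_n(r)\le n\,h'(r),\qquad J_n(r)\ge(n-1)h(r)+\tfrac12\log(1+r^2).$$

*Proof.* Taking the Laplacian of $v\mapsto\mathbb Ee^{v\cdot\omega}$ gives $Z_n''+(n-1)Z_n'/\kappa=Z_n$. The function $r=Z_n'/Z_n$ is the inverse of $\kappa_n$, and it satisfies
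$$\frac{dr}{d\kappa}=1-r^2-\frac{(n-1)r}\kappa.$$
This derivative is a variance and is positive. Put $u(r)=\kappa_n(r)-(n-1)h'(r)$. Then $u(0)=0$, $u>0$ on $(0,1)$, and
$$u'=\frac1{1-r^2}+\frac{n-1}{(1-r^2)^2}\Big(\frac ru-1-r^2\Big).$$
Wherever $u<r/(1+r^2)$, we have $u'\ge1/(1-r^2)\ge(r/(1+r^2))'$. Wherever $u>r/(1-r^2)$, we have $u'\le1/(1-r^2)\le(r/(1-r^2))'$. All three functions start at zero, so
$$\frac r{1+r^2}\le u(r)\le\frac r{1-r^2}.$$
The upper bound is the first claim. The second follows by integrating $J_n'=\kappa_n$. ∎

Combining Lemma 5 with (1), and with $\gamma$ defined by the formula in Theorem 2, we obtain
$$G^*\ge(d-2)h\quad\text{and}\quad G^*\ge(d-1)h+\gamma\qquad(\tau\le\tau_c).\tag{4}$$

For arbitrary encoders, decompose the logit as $\beta x\cdot y=c+a(x)+b(y)+K(x,y)$, where
$$c=\beta\bar x\cdot\bar y,\quad a=\beta(x-\bar x)\cdot\bar y,\quad b=\beta\bar x\cdot(y-\bar y),\quad K=\beta(x-\bar x)\cdot(y-\bar y).$$
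Let $M_0=\mathbb EK(X,Y)$. Let $M\ge\max(M_0,0)$ be the maximum of $\mathbb E_\pi K$ over couplings of $\mu$ and $\nu$. Then
$$D^2/2+\bar x\cdot\bar y=1-\tau M_0,\qquad W^2/2+\bar x\cdot\bar y=1-\tau M,\tag{5}$$
$$G=\rho M_0-\frac{\Phi_1+\Phi_2}2,\quad\Phi_1=\int\!\log\!\int\! e^{b+K}d\nu\,d\mu,\quad\Phi_2=\int\!\log\!\int\! e^{a+K}d\mu\,d\nu.\tag{6}$$
Finally, put $\Psi_n(t)=\max_{0\le r<1}\{rt-nh(r)\}$.

**Lemma 6.** *All encoders satisfy the following.*

*(i) For every coupling $\pi$ of $\mu$ and $\nu$, both $\Phi_1$ and $\Phi_2$ are at least $\mathbb E_\pi K-I(\pi)$.*

*(ii) For $t\in\{M_0,M\}$, we have $G\le\rho t-\Psi_d(t)\le dh$. The first inequality also holds when $\varepsilon=0$.*

*(iii) If $G\ge(d-2)h-\delta$ with $0\le\delta\le d$, then $|t-1/\tau_c|\le C\sqrt{d(1+\delta)}$ for $t\in\{M_0,M\}$.*

*Proof.* For (i), apply Gibbs' inequality to the conditional laws of $\pi$, and use that $a$ and $b$ have mean zero.

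For (ii), take a coupling $(X,Y)$ attaining $M$. Draw $X'$ from $X$ by Lemma 4, conditionally independently of $Y$. Then $\mathbb EK(X',Y)=rM$ and $I(X';Y)\le dh(r)$. By (i), $\Phi_1,\Phi_2\ge\Psi_d(M)$. The first inequality follows because $M_0\le M$ and $\Psi_d$ is nondecreasing. The second follows by taking $r=\rho$ in $\Psi_d$.

For (iii), take $r=\rho\pm s$ in (ii), with $0<s\le s_0:=\min(\rho,\varepsilon)/2$. Taylor's theorem gives
$$\pm\big(t-dh'(\rho)\big)\le Cds+\frac{2h+\delta}s.$$
Choose $s=s_0\sqrt{(1+\delta)/(1+d)}$. ∎

### Proof of Theorem 1(a)

[Step 1] Put $s=\beta/d$ and $\phi(t)=\rho t-\Psi_d(t)$. Let $r(t)$ be the maximizer in $\Psi_d(t)$. Then $h'(r(t))=\max(t,0)/d$ and $\phi'(t)=\rho-r(t)$.

The encoders with $X=Y$ uniform on the sphere have gain $\rho\beta-\log Z_d(\beta)$. By Lemma 5 and convex duality, $\log Z_d(\beta)\le\Psi_{d-1}(\beta)$.

The maximizer $r_1$ in $\Psi_{d-1}(\beta)$ has $h'(r_1)\le2s$. Also $h(r)\le\frac12\log(1+h'(r)^2)$ for every $r$. Therefore
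$$\Psi_{d-1}(\beta)-\Psi_d(\beta)\le h(r_1)\le2\log(1+s^2).$$
Write $m=\tau M_0\in[-1,1]$. By Lemma 6(ii), every $\delta$-minimizer satisfies
$$\phi(\beta)-\phi(\beta m)\le\delta+2\log(1+s^2).\tag{7}$$

[Step 2] Let $r_0=r(\beta)$. We have $r_0\le\rho$, because $\tau\ge\tau_c$ or $\rho=1$. The function $r(t)$ is concave on $[0,\infty)$ and vanishes for $t\le0$. Moreover,
$$\ell:=\beta r'(\beta)=\frac{r_0(1-r_0^2)}{1+r_0^2}\le r_0.$$
Hence $\phi'(\beta v)\ge r_0-r(\beta v)\ge\ell(1-v)/2$ for all $v\in[-1,1]$.

We also have $\beta\ell=dr_0^2/(1+r_0^2)$ and $r_0\ge s/(1+s)$. Integration gives
$$\phi(\beta)-\phi(\beta m)\ge\frac{\beta\ell(1-m)^2}4\ge\frac{d\,(1-m)^2}{8(1+1/s)^2}.$$
Together with (7), this bounds $1-m$ by the right side of the theorem. By (5) and $|\bar x-\bar y|\le D$, the quantity $1-m$ is at least $D^2/4$ and at least $(|\bar x|^2+|\bar y|^2)/2$.

Finally, $(1+1/s)^2\log(1+s^2)\le C$ for $s\le h'(\rho)$. This gives $D^2\le C/\sqrt d$ when $\delta=0$. ∎

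### Proof of Theorem 1(b)

By (1), it suffices to prove that $\mu=\nu$ implies
$$G\le J_{d-1}+Cd^{-1/6}\log d.\tag{8}$$
Replacing $Y$ by $X$ keeps both marginals and cannot decrease $M_0$, so we assume $Y=X$. By Lemma 5 we may also assume $G\ge(d-2)h$.

Lemma 6(iii) now gives $|M-1/\tau_c|\le C\sqrt d$. Take the constant in the temperature hypothesis large enough. Then $d$ is as large as we need, $M\ge1/(2\tau_c)$, and
$$c=\beta-M\ge\sqrt d.$$
Put $\xi=\sqrt\beta(x-\bar x)$ and $R=|\xi|^2$, so that $\mathbb ER=M$. The constraint $|x|=1$ reads
$$2a=M-R.\tag{9}$$
A prime denotes evaluation at $x'$. Define
$$A(x)=\log\int e^{a+a'+\xi\cdot\xi'}d\mu(x'),\qquad\psi=\rho R+2a-A=M-\varepsilon R-A.$$
By (6), $\mathbb E\psi=\rho M-\mathbb EA=G$. We show that $A$ and $\psi$ have fluctuations of order one, which confines $\mu$ to a thin shell.

[Step 1] Apply Lemma 4 with $r=\rho$ to the vector $(X,A(X))\in\mathbb R^{d+1}$. We obtain a coupling $\pi$ of $\mu$ with itself such that
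$$I(\pi)\le(d+1)h,\qquad\mathbb E_\pi[\xi\cdot\xi']=\rho M,\qquad\mathbb E_\pi[A'\mid X]=\rho A+\varepsilon\,\mathbb EA.$$
Let $Q_1$ and $Q_2$ have densities $e^{a+a'+\xi\cdot\xi'-A}$ and $e^{a+a'+\xi\cdot\xi'-A'}$ with respect to $\mu\otimes\mu$. Both are probability measures, and
$$\mathrm{KL}(\pi\|Q_i)=I(\pi)-G\le3h.$$
Since $t\log t\ge-1/e$, it follows that $\mathbb E_\pi|\log(d\pi/dQ_i)|\le3h+1$. Subtracting the two logarithms gives $\mathbb E_\pi|A-A'|\le6h+2$. Conditioning on $X$, we obtain
$$\varepsilon\,\mathbb E|A-\mathbb EA|\le6h+2.\tag{10}$$

[Step 2] Let $B$ be a set of probability $p>0$. Write $\mu_B$ and $\mathbb E_B$ for the conditional law and expectation. For any coupling $\pi$ of $\mu_B$ with itself, Gibbs' inequality applied to $A$ gives
$$\mathbb E_B\psi\le\rho\,\mathbb E_BR-\mathbb E_\pi[\xi\cdot\xi']+I(\pi)+\log(1/p).\tag{11}$$
For the coupling of Lemma 4 with $r=\rho$, we have $\mathbb E_\pi[\xi\cdot\xi']=\rho\,\mathbb E_BR+\varepsilon|\mathbb E_B\xi|^2$ and $I(\pi)\le dh$. Thus
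$$\mathbb E[(\psi-G)\mathbf 1_B]\le p\big(2h+\log(1/p)\big).\tag{12}$$
Taking $B=\{\psi>G\}$ gives $\mathbb E|\psi-G|\le4h+2$. Since $\psi=M-\varepsilon R-A$, inequality (10) then yields
$$\mathbb E|R-M|\le C.$$

[Step 3] Now take $B=\{|R-M|\le d^{1/6}\}$. Its complement has probability at most $Cd^{-1/6}$. Applying (12) to the complement gives $G\le\mathbb E_B\psi+Cd^{-1/6}\log d$.

Let $\chi$ be the symmetric Sinkhorn potential for the law of $\xi$ under $\mu_B$. The coupling with density $e^{\xi\cdot\xi'-\chi-\chi'}$ satisfies $\mathbb E_\pi[\xi\cdot\xi']-I(\pi)=2\mathbb E_B\chi$. So (11) gives
$$G\le\mathbb E_B[\rho R-2\chi]+Cd^{-1/6}\log d.\tag{13}$$

[Step 4] The component of $\xi$ along $\bar x$ is $a/\sqrt c$. By (9), its square is at most $d^{-1/6}$ on $B$. Let $u\in\mathbb R^{d-1}$ be the orthogonal component.

On $B$, $|u|^2$ is within $d^{1/6}+1$ of $M$, and $M$ has order $d$. Hence $(|u|-|u'|)^2\le Cd^{-2/3}$ on $B\times B$. On this set we therefore have
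$$\xi\cdot\xi'\ge u\cdot u'-d^{-1/6},\qquad|u||u'|\ge\frac{R+R'}2-Cd^{-1/6}.$$

The kernel $e^{u\cdot u'}$ is positive semidefinite and rotation invariant. Its energy is convex in the measure, so it cannot increase when the measure is averaged over $O(d-1)$. This averaging replaces the kernel by
$$Z_{d-1}(|u||u'|)\ge e^{\rho|u||u'|-J_{d-1}}.$$
Apply this to the measure $e^{-\chi}\mu_B$:
$$1=\iint e^{\xi\cdot\xi'-\chi-\chi'}d\mu_B\,d\mu_B\ge e^{-J_{d-1}-Cd^{-1/6}}\Big(\mathbb E_B\,e^{\rho R/2-\chi}\Big)^2.$$
By Jensen's inequality, $\mathbb E_B[\rho R-2\chi]\le J_{d-1}+Cd^{-1/6}$. With (13), this proves (8). ∎

### Proof of Theorem 2

[Step 1] We first show that $\gamma=J_1(\rho)-h(\rho^2)$ is positive for $\rho\le7/8$.

The ratio $h(r^2)/r^4$ is increasing. The ratio $J_1(r)/r^4$ is nonincreasing on $(0,7/8]$, because on this interval
$$rJ_1'(r)=r\operatorname{artanh}r\le2r^2\le4J_1(r).$$
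It therefore suffices to check the endpoint, where $J_1(7/8)=0.459\ldots$ and $h(49/64)=0.441\ldots$.

By (4), every $\gamma/2$-minimizer satisfies
$$G\ge(d-1)h+\gamma/2.\tag{14}$$

[Step 2] Lemma 6(iii) gives $|M_0|,M\le Cd$. Both $\Phi_i$ are nonnegative, so (6) and $G\ge0$ give $\Phi_i\le Cd$.

Any mean-zero variable $T$ satisfies
$$\mathbb E|T|=2\mathbb ET_+\le2\log(1+\mathbb Ee^T)\le2+2\log\mathbb Ee^T.$$
Applying this to $b+K(x,\cdot)$ for each $x$ gives $\iint|b+K|\,d\mu\,d\nu\le Cd$. Since $K$ has mean zero in $x$, Jensen's inequality gives $\int|b|\,d\nu\le Cd$. By symmetry,
$$\int|a|\,d\mu+\int|b|\,d\nu+\iint|K|\,d\mu\,d\nu\le C_0d\tag{15}$$
for some $C_0=C_0(\varepsilon)$. In view of (5) and (15), it remains to prove $|c|\le Cd^3\log d$.

[Step 3] Suppose $c\ne0$. The linear map
$$Px=x-\frac{x\cdot\bar y}{\bar x\cdot\bar y}\,\bar x$$
takes values in the $(d-1)$-dimensional space $\bar y^\perp$. It satisfies $\beta x\cdot y=\beta Px\cdot y+(c+a)(c+b)/c$. Consequently, under any joint law,
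$$\beta\operatorname{Cov}(X,Y)=\beta\operatorname{Cov}(PX,Y)+\operatorname{Cov}(a(X),b(Y))/c.\tag{16}$$
Thus a large $|c|$ leaves only $d-1$ useful dimensions, once outliers of $a$ and $b$ are controlled.

From now on, let $(X,Y)$ be a $W_2$-optimal coupling, so that $\beta\operatorname{Cov}(X,Y)=M$. Fix $\eta_0\in(0,1/e]$ and put $L=C_0d/\eta_0$. Call a pair *good* if $|a|+|b|\le L$, and *bad* otherwise. By (15), the bad event has probability $\eta\le\eta_0$. If $\eta=0$, omit all terms that refer to it.

Let $M_g$ and $M_b$ be $\beta$ times the conditional covariances on the two events. A covariance equals $\frac12\mathbb E[(X-\tilde X)\cdot(Y-\tilde Y)]$, where $(\tilde X,\tilde Y)$ is an independent copy. By monotonicity, the integrand is nonnegative. Hence
$$M_g,M_b\ge0,\qquad(1-\eta)^2M_g+\eta^2M_b\le M.\tag{17}$$

[Step 4] We construct $X'$ with the same conditional law as $X$ on each event.

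On the good event, apply Lemma 4 to $PX$ with $r=\rho$, drawing the copy conditionally independently of $Y$ given $PX$. Lift the copy to $X'$ using the conditional law of $X$ given $PX$ on this event. The conditional mutual information between $X'$ and $Y$ is at most $(d-1)h$.

The conditional second moments of $a$ and $b$ on the good event are at most $2LC_0d$. By (16) and Cauchy–Schwarz,
$$\beta\operatorname{Cov}(X',Y\mid\text{good})\ge\rho M_g-4LC_0d/|c|.$$

On the bad event, apply Lemma 4 in the same way to $X$, with $r=1-\eta^2$. The conditional mutual information is at most $d\log(1/\eta)$. By (17),
$$\beta\operatorname{Cov}(X',Y\mid\text{bad})=(1-\eta^2)M_b\ge M_b-M.$$

The conditional means have not changed. The law of total covariance and (17) therefore give
$$\mathbb EK(X',Y)\ge M-\varepsilon(1-\eta)M_g-\eta M-\frac{4LC_0d}{|c|}\ge\rho M-3\eta M-\frac{4LC_0d}{|c|}.$$
Revealing which event occurred costs at most $H(\eta)$, so
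$$I(X';Y)\le H(\eta)+(d-1)h+\eta d\log(1/\eta).$$

[Step 5] Substitute this coupling into Lemma 6(i) and (6):
$$G\le(d-1)h+Cd\,\eta_0\log(1/\eta_0)+\frac{Cd^2}{\eta_0|c|}.$$
Choose $\eta_0=c_1/(d\log d)$, with $c_1=c_1(\varepsilon)$ small enough that $\eta_0\le1/e$ and the middle term is at most $\gamma/4$ for all $d\ge2$. Comparison with (14) gives $|c|\le Cd^3\log d$, as required.

For fixed $d$, a weak limit as $\tau\to0$ satisfies $\iint|x\cdot y|\,d\mu\,d\nu=0$. By continuity, $x\cdot y=0$ on the product of the supports, so their spans are orthogonal. ∎

### Proof of Theorem 3

Part (a) follows from (4) and Lemma 6(ii).

For (b), a $\delta$-minimizer has $G\ge(d-2)h-\delta$. Multiply the bound of Lemma 6(iii) by $\tau$, use $1/\tau_c=dh'(\rho)$, and substitute into (5).

For (c), Lemma 5 gives $q<1$. The logits are a constant plus $\kappa_{d-2}\,\omega\cdot\omega'$, and the constant cancels in $G$. Hence
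$$G=J_{d-2}\ge(d-3)h\ge G^*-3h.\qquad∎$$
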